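# Learning Sparse Additive Models with Interactions from Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:[-1,1]^d\to\mathbb R$ be a sum of smooth univariate and bivariate functions, in which $k\ge2$ variables are active and each interacts with at most $\rho$ others. Known algorithms find the active variables and the interacting pairs from values of $f$. We ask whether this remains possible when $f$ is observed through an unknown increasing transformation, so that only the order of its values is available. It is possible throughout the model class exactly when
$$k>2\rho .$$
Above this threshold, the order determines $f$ up to a positive affine map. At or below it, two models with different interactions can have the same order. For every $k>2\rho$, we give an efficient randomized algorithm that recovers the structure exactly from
$$O\big(k\log(2d/k)+k\rho\log(k/\rho)\big)$$
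comparisons, and we prove a matching lower bound. We also treat bounded and stochastic noise.

## 1 Introduction

A function of many variables can be learned from few samples if it splits into a small number of low dimensional pieces. Tyagi, Kyrillidis, Gärtner and Krause [1] studied sparse additive models (SPAMs) with pairwise interactions in this spirit. Their algorithm finds the $k$ active variables and all interacting pairs from $O(k\rho\log^3d)$ point queries, where $\rho$ bounds the number of interactions per variable. Later work reduced this to $O(k\rho\log^2d)$ [2, 3].

These results presuppose that the response is measured on the scale on which the model is additive. An instrument may instead report $g(f(\mathbf x))$ for an unknown increasing *link* $g$, and a person may only say which of two inputs is better. Interactions depend on the scale [4]: the function $x_1+x_2$ has none, while $e^{x_1+x_2}$ has one. Even for smooth $g$, the Hessian of $g\circ f$ contains the term $g''(f)\nabla f\nabla f^T$, which typically makes every two active variables appear to interact.

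We therefore ask whether the interactions of a sparse model are determined by the *order* of its values, and how many comparisons it takes to find them.

**Contributions.**

(i) We determine the exact identifiability threshold. If $k>2\rho$, two models with the same order differ by a positive affine map. If $2\le k\le2\rho$, they need not even have the same interactions.

(ii) In the whole range $k>2\rho$, we determine the number of comparisons needed for exact recovery, up to a constant factor. The bound is $O(k\rho\log d)$, which is below the worst-case bounds of [1–3], although those assume exact values of $f$.

(iii) The algorithm tolerates bounded noise at a level independent of $k$ and $d$, and stochastic noise after resampling. Under any positive tolerance, recovery is impossible for $2\le k\le2\rho$ even when all components are polynomials.

**Notation.** We write $f_u=\partial_uf$, $f_{uv}=\partial_u\partial_vf$ and $t_+=\max(t,0)$. The canonical basis vectors are $\mathbf e_1,\dots,\mathbf e_d$.

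## 2 Problem statement

For integers $k\ge2$ and $\rho\ge1$, let $\mathcal F(k,\rho)$ consist of the functions
$$f(\mathbf x)=\sum_{p\in\mathcal S}\phi_p(x_p)+\sum_{\{u,v\}\in\mathcal S_2}\phi_{uv}(x_u,x_v),\qquad \mathbf x\in[-1,1]^d, \tag{2.1}$$
with $C^2$ components and the following properties.

- $\mathcal S$ is the set of variables on which $f$ depends, and $|\mathcal S|=k$.
- $\mathcal S_2$ is the set of pairs with $f_{uv}\not\equiv0$, and each variable lies in at most $\rho$ of them.

We view $\mathcal S_2$ as a graph on $\mathcal S$, with adjacency $u\sim v$, neighborhoods $N(u)$, and $N[u]=N(u)\cup\{u\}$. Its isolated vertices form the set $\mathcal S_1$. We will often use that $f_u$ depends only on the coordinates in $N[u]$, and that $f_{uv}$ depends only on $(x_u,x_v)$ when $u\ne v$.

The sample bounds use two assumptions, both implied by those of [1].

**Assumption 1.** All first and second order partial derivatives of the components are bounded by $B$ in absolute value.

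**Assumption 2.** For each $p\in\mathcal S_1$, we have $|\phi_p'|>D$ on some interval of length $\lambda$. For each $\{u,v\}\in\mathcal S_2$, we have $|f_{uv}|>D$ on some axis-parallel square of side $\lambda$.

Every $f\in\mathcal F(k,\rho)$ satisfies these for some $B\ge D>0$ and $0<\lambda\le1$. The algorithm is given $k,\rho,B,D,\lambda$. Constants in $O(\cdot)$ may depend on $B,D,\lambda$, but never on $k,\rho,d$.

Two functions $f,F$ have the *same order* if $f(\mathbf x)-f(\mathbf y)$ and $F(\mathbf x)-F(\mathbf y)$ always have the same sign. Equivalently, $F=g\circ f$ for a strictly increasing $g$.

A *comparison oracle with tolerance* $\varepsilon\ge0$ answers a query $(\mathbf x,\mathbf y)$ with $+$, $-$ or $0$. A nonzero answer must equal the sign of $f(\mathbf x)-f(\mathbf y)$. The answer $0$ is permitted only if $|f(\mathbf x)-f(\mathbf y)|\le\varepsilon$. Within these rules, the answer may depend on $f$ and on all queries so far. Two evaluations of $g\circ f$ implement the noiseless oracle, $\varepsilon=0$. Our goal is to recover $\mathcal S_1$ and $\mathcal S_2$.

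## 3 Sampling scheme and algorithm

Let $L=\lceil6/\lambda\rceil$, and let $\Gamma$ be the set of midpoints of $L$ equal subintervals of $[-1,1]$. Put
$$\gamma=\frac{2D}L,\quad \kappa=\frac{\gamma^2}4,\quad G=2(\rho+1)B,\quad \tau=\frac{\kappa}{4G^2},\quad \mu=\frac{\tau^2}4,\quad \varepsilon_0=G\mu^2=\frac{\gamma^8}{2^{20}G^7}.$$
Given a failure probability $\delta\in(0,1/2)$, put $\ell=\ln(2k^3/\delta)$ and $m=\lceil2L^5\ell\rceil$. Throughout this section, $k>2\rho$ and $\varepsilon\le\varepsilon_0$. Proofs are in the appendix.

### 3.1 Detecting a reversal

Comparisons cannot measure the vector $(f_u,f_w)$, but they can detect a change in its direction. We look for a step in the $(u,w)$-plane that increases $f$ at one point and decreases it at another.

Fix distinct $u,w\in\mathcal S$. For $\xi\in\mathbb R^2$, let $s(\mathbf x,\xi)$ be the answer to the query $(\mathbf x+\mu\xi_1\mathbf e_u+\mu\xi_2\mathbf e_w,\ \mathbf x)$. Write $\mathbf n_\theta=(\cos\theta,\sin\theta)$.

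**Calibration at $\mathbf x$.** Start with $(\theta^+,\theta^-)=(0,\pi)$ if $s(\mathbf x,\mathbf n_0)=+$, and with $(\pi,0)$ otherwise. While $|\theta^+-\theta^-|>\mu$, take the midpoint $\theta$. It replaces $\theta^+$ if $s(\mathbf x,\mathbf n_\theta)=+$, and replaces $\theta^-$ otherwise. Finally set
$$\xi_\pm=\mathbf n_{\theta^+}\pm\tau\,\mathbf n_{\theta^++\pi/2}$$
and record $s(\mathbf x,\xi_\pm)$. This takes $O(\log2\rho)$ comparisons.

**Reversal test at $\mathbf x'$.** Query $s(\mathbf x',\xi_\pm)$. The test is *positive* if, for one of the two steps, the answers at $\mathbf x$ and $\mathbf x'$ are nonzero and opposite. One calibration serves any number of tests, at two comparisons each.

**Lemma 1.** *Let $\mathbf x,\mathbf x'\in(\Gamma\cup\{0\})^d$ and $M=f_u(\mathbf x')f_w(\mathbf x)-f_w(\mathbf x')f_u(\mathbf x)$. If $\mathbf x,\mathbf x'$ agree on $N[u]\cup N[w]$, the test is negative. If $|M|\ge\kappa$, it is positive.*

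### 3.2 Sampling scheme for one neighborhood

Suppose that $\mathcal S$ is known, and let $u,w,v\in\mathcal S$ be distinct. A *trial* of $(u,w;v)$ draws $\mathbf x$ uniformly from $\Gamma^d$ and obtains $\mathbf x'$ by redrawing coordinate $v$. It then calibrates at $\mathbf x$ and tests at $\mathbf x'$.

A positive trial proves that $v$ is adjacent to $u$ or to $w$, without saying which. Moreover, all trials may be negative even though $u\sim v$. For example, $f_w$ may vanish wherever $f_{uv}\neq0$, or $x_v$ may rescale $f_u$ and $f_w$ by a common factor. The key fact is that each edge has at most $\rho-1$ such exceptional $w$.

**Definition 1.** The triple $(u,w;v)$ is *visible* if, after possibly exchanging $u$ and $w$, we have $u\sim v$ and one of the following holds:

(i) $N(w)=\emptyset$;

(ii) $w$ has a neighbor $z\notin\{u,v\}$ such that $w\not\sim v$ or $u\not\sim z$.

A *witness table* is a family of sets $T(u,v)\subseteq\mathcal S\setminus\{u,v\}$, indexed by ordered pairs of distinct active variables, such that
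$$(u,w;v)\text{ is visible}\ \Longrightarrow\ w\in T(u,v)\ \Longrightarrow\ u\sim v\ \text{ or }\ w\sim v. \tag{3.1}$$

**Lemma 2.** *A trial of a visible triple has $|M|\ge\kappa$ with probability at least $L^{-5}$.*

**Lemma 3.** *Let $k>2\rho$ and let $T$ be any witness table.*

*(a) If $u\not\sim v$, then $T(u,v)\subseteq N(v)$. A neighbor $h$ of $v$ can be missing from $T(u,v)$ only if $N(u)=\{h\}$.*

*(b) If $u\sim v$, then $|T(u,v)|\ge k-1-\rho\ge\rho$.*

*(c) We have $u\sim v$ if and only if at least one of the following holds:*

- *$|T(u,v)|>\rho$ or $|T(v,u)|>\rho$;*
- *$T(u,v)\cap T(v,u)$ is nonempty, and its least element $w$ satisfies $|T(v,w)|<\rho$.*

The algorithm computes an entry $T(u,v)$ only when it is needed. It runs $m$ trials of $(u,w;v)$ for each $w$, keeps those $w$ with a positive trial, and stores the result. Rule (c) decides adjacency from at most three entries. A whole neighborhood also needs only a constant expected number of entries.

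**Procedure NEIGHBORS$(v)$.**

1. Go through $\mathcal S\setminus\{v\}$ in random order, applying rule (c), until some $u\not\sim v$ is found.
2. For each $h\in\mathcal S\setminus\{u\}$, run $m$ trials of $(h,w;u)$, each with a fresh uniform $w\in\mathcal S\setminus\{h,u\}$. If some trial is positive, take the first one, and use rule (c) to decide which elements of $\{h,w\}\setminus\{v\}$ are adjacent to $v$.
3. Return $T(u,v)$ together with the neighbors found in Step 2.

### 3.3 Sampling scheme for $\mathcal S$ and $\mathcal S_2$

Calling NEIGHBORS for every variable would be too expensive. We call it for a few variables and find the remaining edges by group testing.

Let $Z$ be an unknown subset of a set $U$, with $|U|\le n$ and $|Z|\le s\le n$. Suppose that we can draw a random *context* and then test subsets $X\subseteq U$ in it. We call the test *$p$-isolating* if:

- it is always negative when $X\cap Z=\emptyset$;
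- for each $z\in Z$, with probability at least $p$ the context forces a positive answer for every $X$ with $X\cap Z=\{z\}$.

Nothing is required when $|X\cap Z|\ge2$, since several effects may cancel.

**Procedure SEARCH.** For $j=\lceil\log_2s\rceil,\dots,0$, repeat the following $\lceil48(2^j+\ell)/p\rceil$ times. Draw a context, and put each unrecorded element of $U$ into $X$ independently with probability $2^{-j}$. If $X$ is positive, halve it repeatedly, testing both halves and continuing in a positive one. Abandon the attempt if neither half is positive. On reaching a positive singleton, record its element.

**Lemma 4.** *For a $p$-isolating test, there is an event $\mathcal A$ of probability at least $1-e^{-\ell}$ on which SEARCH records exactly $Z$. The number $n_{\rm test}$ of tests satisfies*
$$\mathbb E[n_{\rm test}\mathbf 1_{\mathcal A}]=O\big(p^{-1}(s\log(2n/s)+\ell\log2s)\big).$$

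**Test for active variables.** The context is a uniform pair $(\mathbf x,\mathbf x')\in\Gamma^d\times\Gamma^d$. Compare $\mathbf x$ with the point that equals $\mathbf x'$ on $X$ and $\mathbf x$ elsewhere. The test is positive if the answer is nonzero.

**Test for neighbors of $u$, with reference variable $w$.** Suppose that $w\neq u$, that $N(w)$ is known, and that $N(w)\ne\{u\}$. If $N(w)$ is nonempty, fix $z\in N(w)\setminus\{u\}$. The *base points* have coordinates $u$, $w$ and (if defined) $z$ in $\Gamma$, and all other coordinates zero. Calibrate in the $(u,w)$-plane once at each of these at most $L^3$ points.

To test $X\subseteq\mathcal S\setminus(N[w]\cup\{u\})$, take each base point $\mathbf x$ and each $b\in\Gamma$. Run the reversal test at the point obtained from $\mathbf x$ by setting all coordinates in $X$ to $b$. The set $X$ is positive if any of these tests is. This takes at most $2L^4$ comparisons.

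**Lemma 5.** *The first test is $L^{-3}$-isolating for $\mathcal S$. The second is $1$-isolating for $N(u)\cap U$, for any $U\subseteq\mathcal S\setminus(N[w]\cup\{u\})$.*

**Algorithm 1: Recovering $\mathcal S_1,\mathcal S_2$ from comparisons.**

1. Find $\mathcal S$ by SEARCH on $[d]$, with $s=k$. Set $R=\mathcal S$.
2. While $R\neq\emptyset$, perform the following *round*.
   - (a) Draw $w$ uniformly from $\mathcal S$ and call NEIGHBORS$(w)$. If $N(w)=\{h\}$, also call NEIGHBORS$(h)$. Record the edges found.
   - (b) Set $V=R\setminus N[w]$. For each $u\in\mathcal S\setminus\{w\}$ with $N(w)\ne\{u\}$, find and record the edges from $u$ to $V\setminus\{u\}$, with $w$ as reference. In the first round use SEARCH with $s=\rho$. In later rounds test each singleton.
   - (c) Replace $R$ by $R\cap N[w]$.
3. Output the recorded edges as $\mathcal S_2$ and the isolated vertices as $\mathcal S_1$.

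If an earlier error makes some step impossible, the algorithm stops with an arbitrary output.

## 4 Guarantees in the noiseless case

We begin with what the order of the values determines.

**Theorem 1.** *(a) Let $k>2\rho$. If $f,F\in\mathcal F(k,\rho)$ have the same order, then $F=\alpha f+\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$.*

*(b) Let $2\le k\le2\rho$. There are $f,F\in\mathcal F(k,\rho)$ with the same order and different sets $\mathcal S_2$. Both are $C^3$ and satisfy Assumptions 1 and 2 with $B=24$, $D=1/2$, $\lambda=1/4$.*

For the sample bounds, write
$$Q=k\log(2d/k)+k\rho\log(k/\rho).$$

**Theorem 2.** *Let $k>2\rho$, and let $f\in\mathcal F(k,\rho)$ satisfy Assumptions 1 and 2. There is an event $\mathcal E$ of probability at least $1-\delta$ on which Algorithm 1 recovers $\mathcal S_1,\mathcal S_2$ exactly. The number $n$ of comparisons satisfies*
$$\mathbb E[n\mathbf 1_{\mathcal E}]=O\big(Q+k\log^2(2\rho)\log(1/\delta)\big).$$
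*In particular, with $\delta=1/10$ and a cutoff after $O(Q)$ comparisons, the algorithm succeeds with probability at least $4/5$.*

**Theorem 3.** *Let $k>2\rho$ and $B\ge2D$. Suppose that an adaptive randomized algorithm makes at most $n$ noiseless comparisons, and recovers $\mathcal S_1,\mathcal S_2$ with probability at least $2/3$ for every $f$ as in Theorem 2. Then $n=\Omega(Q)$.*

**Query complexity.** Exact recovery thus takes $\Theta(Q)$ comparisons for every $k>2\rho$. There is no extra cost near the threshold, even at $k=2\rho+1$. With $\delta=1/d$, the bound of Theorem 2 is $O(k\rho\log d)$. The running time is polynomial in $d$ and the number of comparisons.

The functions in Theorem 1(b) have components that vanish on open sets. For analytic functions, uniqueness extends further.

**Proposition 1.** *Let $f,F$ be real analytic models of the form (2.1), with the same order and $k\ge5$. If neither interaction graph is complete, then $F=\alpha f+\beta$ with $\alpha>0$.*

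**Remark 1.** Both conditions are needed. Compare $\sum_{u\le k}x_u$ with $(k+1+\sum_{u\le k}x_u)^2$, and compare $(3+x_1+x_2)(3+x_3+x_4)$ with its logarithm. The next section shows that this additional uniqueness does not survive any positive tolerance.

## 5 Impact of noise

**Arbitrary bounded noise.** Suppose that we observe $g(f(\mathbf x))+z$, where $|z|\le\varepsilon/4$ and $g(t)-g(t')\ge t-t'$ for $t>t'$. Report the sign of an observed difference if its magnitude exceeds $\varepsilon/2$, and report $0$ otherwise. This is an oracle with tolerance $\varepsilon$.

**Theorem 4.** *(a) Theorem 2 holds for every oracle with tolerance $\varepsilon\le\varepsilon_0$. For fixed $B,D,\lambda$, we have $\varepsilon_0=\Theta(\rho^{-7})$.*

*(b) Let $2\le k\le2\rho$ and $\varepsilon>0$. There are two polynomials in $\mathcal F(k,\rho)$ with different sets $\mathcal S_2$, and a single oracle with tolerance $\varepsilon$ that is valid for both. They satisfy Assumptions 1 and 2 with $B=25$, $D=1/2$, $\lambda=1/4$.*

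**Stochastic noise.** Now let each comparison independently return $\pm1$ with mean $\Psi(f(\mathbf x)-f(\mathbf y))$, where $\Psi$ is unknown, odd and nondecreasing. This covers the Bradley–Terry model. It also covers observations $g(f(\mathbf x)+z)$ with independent Gaussian $z$ and any strictly increasing $g$.

**Theorem 5.** *Under the hypotheses of Theorem 2, suppose that $\Psi(\varepsilon_0)\ge\nu$ for a known $\nu>0$. Then $O(\nu^{-2}Q\log Q)$ noisy comparisons suffice to recover $\mathcal S_1,\mathcal S_2$ with probability at least $2/3$.*

## 6 Related work

**Learning SPAMs from point queries.** The model and the form of Assumption 2 come from [1]. The best published bound we know is that of Tyagi and Vybíral [3], namely
$$O\big(|\mathcal S_2|\log(d^2/|\mathcal S_2|)\log d+|\mathcal S_1|\log(d/|\mathcal S_1|)\big)$$
evaluations. The methods of [1–3] take linear combinations of values of $f$, so they require the scale to be known. In return, they use far fewer rounds of adaptivity than Algorithm 1. The method of [3] also handles Hölder components and higher orders, and benefits when $|\mathcal S_2|\ll k\rho$.

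**Unknown scales and utility theory.** Interactions removable by a transformation are a classical topic [4]. Uniqueness of purely additive representations is part of Debreu's theory [5], and Horowitz [6] estimates additive models with an unknown link. The use of ratios of partial derivatives to express separability goes back to Leontief [7].

In decision theory, (2.1) is a generalized additive independence model. Grabisch, Labreuche and Ridaoui [8] relate its bivariate terms to preferential dependence. Bigot et al. [9] PAC-learn such representations of a ranking. For Boolean variables and single-coordinate comparisons, Kaznatcheev, Cohen and Jeavons [10] show that a minimal consistent interaction graph exists and is NP-hard to compute. We know of no earlier identifiability threshold in terms of $k$ and $\rho$, nor an optimal comparison bound for recovering the true graph.

**Comparison based methods and group testing.** Order reversals are used to detect linkage in [11]. Comparison oracles are used for optimization in [12], and for estimating gradient directions in [13, 14]. Our calibration uses the same idea as the binary search on directional derivative signs in [14]. SEARCH adapts the halving of the unresolved set used in conflict resolution [15]. The counting in Lemma 3 resembles majority arguments in fault diagnosis [16].

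## 7 Concluding remarks

When each variable interacts with fewer than half of the active variables, a pairwise model is determined up to origin and unit by the order of its values. Its structure can then be found with an optimal number of comparisons. We have not optimized the dependence on $\lambda$ or the exponent in $\varepsilon_0$, and we do not give rates for estimating the components.

The threshold is specific to pairwise models. If terms of order $j\le\rho+1$ are allowed, the construction in Appendix A.2, with $j$ central variables, gives ambiguous interaction graphs of degree at most $\rho$ on $j(\rho-j+2)$ variables. The exact threshold for higher orders remains open.

# Supplementary Material

Appendix A proves the uniqueness and non-uniqueness statements. It uses Lemmas 1–3, which are proved independently in Appendix B together with the sample bounds.

## A Model uniqueness

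### A.1 Proof of Theorem 1(a)

**The graphs coincide.** The order determines which variables are active. Let $T^*(u,v)$ consist of those $w\in\mathcal S\setminus\{u,v\}$ for which
$$\big(f(\mathbf x+\mathbf h)-f(\mathbf x)\big)\big(f(\mathbf x'+\mathbf h)-f(\mathbf x')\big)<0$$
for some $\mathbf x,\mathbf x'$ differing only in coordinate $v$, and some $\mathbf h$ supported on $\{u,w\}$.

If $v$ is adjacent to neither $u$ nor $w$, the two factors are equal. If $(u,w;v)$ is visible, Lemmas 1 and 2 with $\varepsilon=0$ give $w\in T^*(u,v)$. Thus $T^*$ is a witness table for $f$. It depends only on the order, so it is also a witness table for $F$. By Lemma 3(c), the two graphs are equal.

**Each edge has a scale.** If $\nabla f$ and $\nabla F$ were linearly independent at an interior point, some small step would increase $f$ and decrease $F$. Hence
$$F_af_b=F_bf_a\qquad\text{for all }a,b. \tag{A.1}$$
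If there are no edges, $f_a$ and $F_a$ depend only on $x_a$. Then (A.1) gives $F_a=\alpha f_a$ with a single constant $\alpha$, so $F-\alpha f$ is constant.

Otherwise, take an edge $e=\{u,v\}$. Since $|N[u]\cup N[v]|\le2\rho<k$, there is an active variable $w=w_e$ outside this union. Differentiating $F_uf_w=F_wf_u$ in $x_v$ gives
$$F_{uv}f_w=F_wf_{uv}.$$
Here $F_{uv},f_{uv}$ depend only on $(x_u,x_v)$, while $F_w,f_w$ do not depend on these coordinates. Neither $f_{uv}$ nor $f_w$ vanishes identically. So there is a constant $\alpha_e$ with
$$F_{uv}=\alpha_ef_{uv},\qquad F_w=\alpha_ef_w.$$
For $H=F-\alpha_ef$, we have $H_w\equiv0$, and (A.1) gives
$$H_af_w\equiv0\qquad\text{for all }a. \tag{A.2}$$

**The scales agree.** Suppose that an edge $e'=\{a,b\}$ has $\alpha_{e'}\ne\alpha_e$, and put $w'=w_{e'}$. Then $w\ne w'$, and $H_{ab}=(\alpha_{e'}-\alpha_e)f_{ab}\not\equiv0$. In particular $w\notin e'$.

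By (A.2), $H_{ab}$ vanishes on the relatively open set $\{f_w\ne0\}$. Fixing $(x_a,x_b)$ with $f_{ab}\ne0$ therefore forces $f_w=0$, whatever the other coordinates are. It follows that $f_{wz}\equiv0$ for all $z\notin e'\cup\{w\}$. That is, $N(w)\subseteq e'$. By symmetry, $N(w')\subseteq e$.

By construction, $N[w]\cap e=N[w']\cap e'=\emptyset$. Hence $N[w]$ and $N[w']$ are disjoint, and $f_wf_{w'}\not\equiv0$. But (A.2), applied to the index $w'$, says that $(\alpha_{e'}-\alpha_e)f_{w'}f_w\equiv0$. This is a contradiction, so all $\alpha_e$ have a common value $\alpha$.

**The remainder is constant.** All mixed derivatives of $H=F-\alpha f$ vanish, so $H_a$ depends only on $x_a$. Given $a\in\mathcal S$, choose an edge $e$ containing $a$, or any edge if $a$ is isolated. If $a=w_e$, then $H_a\equiv0$. Otherwise $f_{w_e}$ does not depend on $x_a$, and (A.2) again gives $H_a\equiv0$. So $H$ is constant.

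In all cases $F=\alpha f+\beta$, and equality of the orders forces $\alpha>0$. ∎

### A.2 Proofs of Theorems 1(b) and 4(b)

Split $\{3,\dots,k\}$ into sets $A_1,A_2$ of size at most $\rho-1$, and put
$$f(\mathbf x)=x_1+x_2-\sum_{i=1}^2\sum_{l\in A_i}(-x_i)_+^4\,(1+x_l).$$
We always have $f\le x_1+x_2$. If $x_1+x_2>1$, then $x_1,x_2>0$ and equality holds. Therefore $(f-1)_+=(x_1+x_2-1)_+$.

For the increasing link $g(t)=t+(t-1)_+^4$, this gives
$$F=g\circ f=f+(x_1+x_2-1)_+^4 .$$
The graph of $f$ consists of two stars, and that of $F$ also has the edge $\{1,2\}$. Both have maximum degree at most $\rho$.

The first and second derivatives of the components are at most $24$ in absolute value. For $l\in A_i$, we have $|f_{il}|\ge27/16$ when $x_i\le-3/4$. We have $F_{12}\ge3$ on $[3/4,1]^2$, and an isolated variable has derivative $1$. This proves Theorem 1(b).

For Theorem 4(b), approximate the components by polynomials in the $C^2$ norm. We obtain $\tilde f,\tilde F$ with the same graphs as $f,F$, with the stated constants, and with
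$$\|\tilde f-f\|_\infty,\ \|\tilde F-F\|_\infty\le\varepsilon/20.$$
On the range of $f$ we have $1\le g'\le5$. So if one of $\tilde f(\mathbf x)-\tilde f(\mathbf y)$ and $\tilde F(\mathbf x)-\tilde F(\mathbf y)$ exceeds $\varepsilon$, the other exceeds $0.9\varepsilon/5-0.1\varepsilon>0$. The oracle that returns their common sign when they have one, and $0$ otherwise, is therefore valid for both. ∎

### A.3 Proof of Proposition 1

Choose an interior point at which all $f_u$, $u\in\mathcal S$, are nonzero. Near it, $F=g\circ f$ with $g$ analytic. If $g''\equiv0$ there, analytic continuation finishes the proof.

Otherwise, pass to a smaller open set on which $g''(f)\ne0$, and put $a_{uv}=f_{uv}/(f_uf_v)$. For distinct $u,v,w\in\mathcal S$, the identities $F_{uvw}=f_{uvw}=0$ give
$$a_{uv}+a_{uw}+a_{vw}=-g'''(f)/g''(f).$$
Add these equations for $uvw$ and $uvz$, and subtract those for $uwz$ and $vwz$. The result is $a_{uv}=a_{wz}$ for disjoint pairs. As $k\ge5$, any two intersecting pairs are disjoint from a common third pair. So all $a_{uv}$ are equal.

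The graph of $f$ is not complete, so they are all zero. Then $F_{uv}=g''(f)f_uf_v\neq0$ for every pair, which makes the graph of $F$ complete. This is a contradiction. ∎

## B Proofs of the sampling guarantees

Every subinterval of $[-1,1]$ of length $\lambda$ contains two consecutive points of $\Gamma$, at distance $2/L$. The derivatives in Assumption 2 have constant sign on their intervals or squares. Integrating gives the following facts, which hold for all values of the coordinates not mentioned.

**(G1)** If $u\sim v$, there are $a,a',b,b'\in\Gamma$ with two properties. With $x_u=a$, moving $x_v$ from $b$ to $b'$ changes $f_u$ by at least $\gamma$ in absolute value. The mixed difference of $f$ over $(x_u,x_v)\in\{a,a'\}\times\{b,b'\}$ is at least $2\gamma/L$ in absolute value.

**(G2)** If $v\in\mathcal S_1$, there are $b,b'\in\Gamma$ with $|\phi_v'(b)|\ge\gamma$ and $|\phi_v(b')-\phi_v(b)|\ge\gamma$.

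Since $\gamma/G\le1/(2L)$, we also have $\tau\le1$, $\sqrt2\mu\le1/L$ and $\varepsilon_0<\gamma/L$. In particular, all queries lie in $[-1,1]^d$.

### B.1 Proof of Lemma 1

An increment of $f$ in the $(u,w)$-plane depends only on the coordinates in $N[u]\cup N[w]$. Nonzero answers are always correct, so the first claim follows.

For the second, write $\mathbf a=(f_u,f_w)(\mathbf x)$ and $\mathbf a'=(f_u,f_w)(\mathbf x')$. These vectors have norm at most $G$. The Hessian of $f$ in the $(u,w)$-plane has operator norm at most $G$. For $\|\xi\|^2\le2$, the increment queried by $s(\mathbf x,\xi)$ is therefore within $G\mu^2=\varepsilon_0$ of $\mu\langle\mathbf a,\xi\rangle$. With $\eta=2G\mu=\tau^2G/2$, we obtain
$$|\langle\mathbf a,\xi\rangle|>\eta\ \Longrightarrow\ s(\mathbf x,\xi)=\operatorname{sign}\langle\mathbf a,\xi\rangle, \tag{B.1}$$
and likewise at $\mathbf x'$.

By (B.1) and $\mathbf n_\pi=-\mathbf n_0$, calibration maintains $\langle\mathbf a,\mathbf n_{\theta^+}\rangle\ge-\eta$ and $\langle\mathbf a,\mathbf n_{\theta^-}\rangle\le\eta$. When it ends, write $\mathbf a=(a_1,a_2)$ and $\mathbf a'=(a_1',a_2')$ in the orthonormal basis $\mathbf n_{\theta^+},\mathbf n_{\theta^++\pi/2}$. Then $|a_1|\le\eta+G\mu\le\tau^2G$.

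If $|M|=|a_1'a_2-a_2'a_1|\ge\kappa=4\tau G^2$, then $|a_1'a_2|\ge3\tau G^2$. Hence $|a_1'|,|a_2|\ge3\tau G$. This has two consequences.

- The numbers $a_1\pm\tau a_2$ have opposite signs and magnitudes at least $2\tau^2G>\eta$.
- The numbers $a_1'\pm\tau a_2'$ have equal signs and magnitudes at least $2\tau G>\eta$.

By (B.1), one of the steps $\xi_\pm$ receives opposite nonzero answers at $\mathbf x$ and $\mathbf x'$. ∎

### B.2 Proof of Lemma 2

Since $|M|$ is symmetric in $u,w$, assume that Definition 1 holds without exchanging them. Put $\Delta_u=f_u(\mathbf x')-f_u(\mathbf x)$, which depends only on $(x_u,x_v,x_v')$, and define $\Delta_w$ likewise. Then
$$M=\Delta_uf_w(\mathbf x)-\Delta_wf_u(\mathbf x).$$
By (G1), some choice of $(x_u,x_v,x_v')$ gives $|\Delta_u|\ge\gamma$. Condition on this choice, which has probability $L^{-3}$.

In case (i), $\Delta_w=0$. By (G2), some value of $x_w$ gives $|M|\ge\gamma^2$.

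In case (ii), apply (G1) to the edge $\{w,z\}$. It supplies a value of $x_w$, and two values of $x_z$ between which $f_w(\mathbf x)$ changes by at least $\gamma$. Moving $x_z$ in both $\mathbf x$ and $\mathbf x'$ affects neither $\Delta_u$ nor $\Delta_w$. It does not affect $\Delta_wf_u(\mathbf x)$ either, because $w\not\sim v$ or $u\not\sim z$. So $M$ changes by at least $\gamma^2$. Whatever the remaining coordinates are, one of the two values of $x_z$ gives $|M|\ge\gamma^2/2$.

In both cases the total probability is at least $L^{-5}$. ∎

### B.3 Proof of Lemma 3

**(a)** The inclusion follows from (3.1). If $h\sim v$ and $u\not\sim v$, then $(u,h;v)$ is visible unless $N(u)$ is nonempty and contained in $\{h,v\}$. In that case $N(u)=\{h\}$.

**(b)** Call $w$ a *leaf* of $u$ if $N(w)=\{u\}$, and a *twin* of $u$ if $N(w)\setminus\{u\}=N(u)\setminus\{w\}$. For $u\sim v$, put
$$E(u,v)=\mathcal S\setminus\big(\{u,v\}\cup T(u,v)\big).$$
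Let $w\in E(u,v)$, so that $(u,w;v)$ is not visible. If $w\not\sim v$, then $w$ is a leaf of $u$, as in (a). If $w\sim v$, then $w$ is a twin of $u$, because any $z\notin\{u,v,w\}$ adjacent to exactly one of $u,w$ would make the triple visible.

The two cases cannot both occur, since a leaf of $u$ would then be adjacent to a twin of $u$ as well. So $E(u,v)$ has one of two types:

- *leaf type:* it consists of leaves of $u$ and lies in $N(u)\setminus\{v\}$;
- *twin type:* it consists of twins of $u$ and lies in $N(v)\setminus\{u\}$.

In both cases $|E(u,v)|\le\rho-1$, which proves (b).

**(c), sufficiency.** The first condition implies $u\sim v$ by (a). Under the second, (b) gives $v\not\sim w$. Since $w\in T(u,v)$, (3.1) then gives $u\sim v$.

**(c), necessity.** Let $u\sim v$ and $|T(u,v)|,|T(v,u)|\le\rho$. By (b), $k=2\rho+1$ and $|E(u,v)|=|E(v,u)|=\rho-1$. The inclusions describing the types are therefore equalities. Put
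$$K=\{u,v\}\cup E(u,v)\cup E(v,u).$$
Then $\rho+1\le|K|\le2\rho$ and $T(u,v)\cap T(v,u)=\mathcal S\setminus K$.

We claim that no edge leaves $K$. This is clear for $\rho=1$, so let $\rho\ge2$. Leaves and twins of $u$ have all their neighbors in $N[u]$, and likewise for $v$. It thus suffices to show that $N(u)\cup N(v)\subseteq K$.

If $E(u,v)$ and $E(v,u)$ have the same type, they are $N(u)\setminus\{v\}$ and $N(v)\setminus\{u\}$ in some order, and we are done.

Otherwise, by symmetry, $E(u,v)$ has leaf type and $E(v,u)$ has twin type. Both then equal $N(u)\setminus\{v\}$, so $N(u)\subseteq K$. An element of this set is both a leaf of $u$ and a twin of $v$. This forces $N(v)=\{u\}$ and proves the claim.

The set $\mathcal S\setminus K$ is nonempty and has at most $\rho$ elements. By the claim, each $w$ in it satisfies $w\not\sim v$ and $|N(w)|\le\rho-1$. Part (a) gives $|T(v,w)|<\rho$. ∎

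### B.4 Proof of Lemma 4

Only elements of $Z$ are ever recorded. Suppose that at most $2^j$ elements of $Z$ are unrecorded when level $j$ starts, as is true at the first level. If $t\le2^j$ remain before a repetition, that repetition records an element with conditional probability at least
$$p\,t\,2^{-j}(1-2^{-j})^{t-1}\ge p\,t\,2^{-j}/e. \tag{B.2}$$

**Success probability.** While $t>2^{j-1}$, the bound (B.2) is at least $p/6$. Compare the number of records with a binomial variable of mean at least $8(2^j+\ell)$. By the Chernoff bound, more than $2^{j-1}$ elements remain after level $j$ with probability at most $e^{-2^j-\ell}$.

Let $\mathcal A$ be the event that no level fails in this way. Summing over $j$ gives $\mathbb P(\mathcal A)\ge1-e^{-\ell}$. On $\mathcal A$, no element remains after level $0$.

**Number of tests.** There are $O((s+\ell\log2s)/p)$ repetitions. Halving starts only if $X$ meets $Z$, and it costs at most $2\log_2(2|X|)$ tests. Sum over the unrecorded $z\in Z$, and apply Jensen's inequality conditionally on $z\in X$. The expected halving cost of a repetition is at most
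$$2t\,2^{-j}\log_2(2+2n2^{-j}).$$
By (B.2), this is at most $(2e/p)\log_2(2+2n2^{-j})$ times the conditional probability of a record. If no earlier level has failed, level $j$ makes at most $2^j$ records. The expected halving cost, counted on $\mathcal A$, is therefore at most
$$\frac{2e}p\sum_{j=0}^{\lceil\log_2s\rceil}2^j\log_2(2+2n2^{-j})=O\big(p^{-1}s\log(2n/s)\big).\qquad∎$$

### B.5 Proof of Lemma 5

**Active variables.** If $X\cap\mathcal S=\emptyset$, the two compared values are equal, and the answer must be $0$.

Now fix $v\in\mathcal S$. For all $X$ with $X\cap\mathcal S=\{v\}$, the compared values differ by the effect of moving $x_v$ to $x_v'$. If $v$ has a neighbor $u$, use (G1). With $(x_v,x_v')=(b,b')$, one of the choices $x_u\in\{a,a'\}$ makes this effect at least $\gamma/L>\varepsilon_0$ in absolute value. If $v$ is isolated, use (G2). In both cases a suitable context has probability at least $L^{-3}$.

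**Neighbors.** If $X\cap N(u)=\emptyset$, then $X$ avoids $N[u]\cup N[w]$, and every reversal test is negative by Lemma 1.

Let $X\cap N(u)=\{v\}$. Since $X$ avoids $N[w]$,
$$M=\big(f_u(\mathbf x')-f_u(\mathbf x)\big)f_w(\mathbf x).$$
By (G1), for a suitable $x_u$, moving $x_v$ from $0$ to one of two grid values changes $f_u$ by at least $\gamma/2$. Fix this $x_u$. By (G1) for the edge $\{w,z\}$, or by (G2) if $w$ is isolated, some base point with this $x_u$ has $|f_w(\mathbf x)|\ge\gamma/2$. The corresponding test has $|M|\ge\kappa$ and is positive. ∎

### B.6 Proofs of Theorems 2 and 4(a)

Lemmas 1–5 hold for every $\varepsilon\le\varepsilon_0$, so one argument proves both statements.

**The good event.** For the analysis, draw in advance the randomness of all trials that could be used for table entries. Do the same for Step 2 of NEIGHBORS, with one set of draws for each $u$; the algorithm reuses that set if $u$ recurs. Let $\mathcal E_0$ be the event that:

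- every visible triple has a trial with $|M|\ge\kappa$ among those for its table entry;
- whenever $N(u)=\{h\}$, one of the Step 2 trials of the form $(h,w;u)$ has $|M|\ge\kappa$.

By Lemma 2, each requirement of the first kind fails with probability at most $e^{-\ell}$. For the second kind, apply Lemma 3(b) to the table consisting of exactly the visible triples. At least $k-1-\rho\ge(k-2)/2$ choices of $w$ make $(h,w;u)$ visible. So each such requirement fails with probability at most $(1-L^{-5}/2)^m\le e^{-\ell}$.

Let $\mathcal E$ be the intersection of $\mathcal E_0$ with the events of Lemma 4 for the at most $k+1$ calls of SEARCH. We check below that each call has an isolating test, provided $\mathcal E_0$ holds and the earlier calls succeeded. A union bound then gives
$$\mathbb P(\mathcal E^c)\le\big(k(k-1)(k-2)+2k+1\big)e^{-\ell}\le\delta.$$

**Correctness.** Step 1 of Algorithm 1 finds $\mathcal S$ by Lemmas 4 and 5. On $\mathcal E_0$, the computed entries belong to a witness table, so rule (c) is always right.

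In NEIGHBORS$(v)$, Lemma 3(a) shows that $T(u,v)$ equals $N(v)$, except possibly for one element $h$ with $N(u)=\{h\}$. In that case Step 2 has a positive trial. By Lemma 1, every positive trial has $h$ among its first two variables. So $h$ is checked, and NEIGHBORS is correct.

Lemma 5 now applies in Step 2(b). Consider an edge $\{u,v\}$ and the round in which $v$ leaves $R$. In that round $v\notin N[w]$, so $u\ne w$. If $N(w)=\{u\}$, the edge is recorded in Step 2(a). Otherwise it is recorded in Step 2(b). No false edge is recorded.

**Number of rounds.** After the first round, $|R|\le\rho+1$. In each round, a given element stays in $R$ with probability at most $(\rho+1)/k\le2/3$. The expected number of rounds is therefore $O(\log2\rho)$. The choices of $w$ and the random orders in NEIGHBORS are independent of $\mathcal E_0$ and of Step 1. We may thus condition on $\mathcal E_0$ and on the success of Step 1 in the estimates for Step 2.

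**Number of comparisons.** The expected costs, counted on $\mathcal E$, are as follows.

- Step 1 costs $O(k\log(2d/k)+\ell\log2k)$.
- A table entry costs $O(k\ell\log2\rho)$, as do the trials in Step 2 of NEIGHBORS. At least half of $\mathcal S\setminus\{v\}$ is nonadjacent to $v$, so a call needs $O(1)$ entries in expectation. All calls together cost $O(k\ell\log^2(2\rho))$.
- Calibrations in Step 2(b) cost $O(k\log2\rho)$ per round.
- The searches in the first round cost $O(k\rho\log(2k/\rho)+k\ell\log2\rho)$.
- The sets $V$ of later rounds are disjoint and have total size at most $\rho+1$. Their singleton tests cost $O(k\rho)$.

The total is $O(Q+k\ell\log^2(2\rho))$, where $\ell=O(\log k+\log(1/\delta))$. Since $k/\rho>2$, we have $\log k=O(\log(k/\rho)\log2\rho)$. Also $\log^3(2\rho)=O(\rho)$. Hence $k\log k\log^2(2\rho)=O(Q)$, which gives the stated bound. The statement about the cutoff follows from Markov's inequality. ∎

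### B.7 Proof of Theorem 3

Every graph of maximum degree at most $\rho$ on a $k$-subset $\mathcal S$ of $[d]$ is realized by the admissible function
$$2D\sum_{p\in\mathcal S}x_p+2D\sum_{\{u,v\}\in\mathcal S_2}x_ux_v .$$
Put $t=\lfloor k/(2\rho)\rfloor\ge\max\{1,k/(4\rho)\}$. Inside $\mathcal S$, fix $2\rho$ disjoint groups of size $t$, half of them called left and half right. Between each left group and each right group, place either a perfect matching or no edges. All degrees are at most $\rho$.

This gives $\mathcal N=\binom dk(t!+1)^{\rho^2}$ distinct structures, and
$$\log\mathcal N\ge k\log(d/k)+\Omega\big(\rho^2t\log4t\big)=\Omega(Q).$$
With its random choices fixed, the algorithm has at most $3^n$ possible outputs. Averaging over the structures gives $3^n\ge\frac23\mathcal N$. ∎

### B.8 Proof of Theorem 5

Run Algorithm 1 with $\delta=1/10$ and cutoff $n=O(Q)$. Replace each comparison by the average of $\lceil8\nu^{-2}\ln(20n)\rceil$ noisy ones. Return the sign of the average if its magnitude is at least $\nu/2$, and return $0$ otherwise.

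By Hoeffding's inequality and a union bound, with probability at least $9/10$ every average differs from its mean by less than $\nu/2$. In that case all answers are valid for tolerance $\varepsilon_0$. The run then coincides with a run against the valid oracle that replaces any invalid answer by the true sign. By Theorem 4(a), the latter run succeeds with probability at least $4/5$. The overall success probability is at least $7/10$. ∎
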